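# Exterior mass and testing at uniform laws on convex bodies: the threshold dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The total variation distance from an isotropic log-concave law to the isotropic uniform law on a ball or cube is at most a constant times the mass $m$ outside the body. We ask which other convex bodies have this property. Every planar convex body does, and the sharp bound that is uniform over planar bodies has order $m^{2/3}$. Every origin-symmetric body in $\mathbb R^3$ has the property for laws that are even or sufficiently close to uniform.

These dimensions are the largest possible. For an open set of bodies in each dimension $d\ge3$, containing symmetric bodies when $d\ge4$, there are other isotropic log-concave laws with $m=0$. They include uniform laws on strictly smaller convex bodies.

For testing uniformity against isotropic log-concave alternatives from $N$ noiseless observations, the critical total variation separation has order $N^{-1}$ for each planar body and each symmetric body in $\mathbb R^3$. It has order $N^{-3/4}$ for the worst planar body and $N^{-1/2}$ for the counterexamples.

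## Contents

1. Introduction
2. Exterior mass for planar convex bodies
3. The threshold dimension
4. Testing the uniform law on a convex body

## 1 Introduction

Fix $d\ge2$. Let $\mathcal F$ be the class of log-concave probability densities on $\mathbb R^d$ that are isotropic, meaning mean zero and covariance $I_d$. A convex body $K$ is isotropic if $g=\mathbf 1_K/|K|$ belongs to $\mathcal F$. Every body has an isotropic affine image. For $f\in\mathcal F$ put
$$m(f)=\int_{K^c}f,\qquad \mathrm{TV}(f,g)=\tfrac12\int|f-g|,\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
Schubr [1, Theorems 5.1 and 6.1] proved that, when $K$ is a ball or a cube in any dimension,
$$\mathrm{TV}(f,g)\le C_K\,m(f)\qquad(f\in\mathcal F).\tag{1}$$
Thus a log-concave law that keeps the mean and covariance can move away from uniformity only by leaving the body. The two proofs depend on the quadratic equation of the sphere and on the product structure of the cube. Is (1) a property of all convex bodies?

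The answer depends on the dimension. Section 2 proves (1) for all planar bodies and finds the sharp bound that is uniform in the body. Section 3 treats symmetric bodies in $\mathbb R^3$, for even or nearby $f$, and gives counterexamples beyond these dimensions. Section 4 derives the testing rates for noiseless observations.

We use three standard facts.

- An isotropic body satisfies $B(0,1)\subset K\subset B(0,d+1)$ [3, Theorem 4.1].
- The densities in $\mathcal F$ have a common bound $C_de^{-c_d|x|}$ [4, Theorem 5].
- Weak convergence of log-concave densities to a density implies $L^1$ convergence [5, Proposition 2]. Together with the preceding fact, this makes $\mathcal F$ compact in $L^1$.

We also use $m\le H^2\le 2\,\mathrm{TV}\le 2H$, and we write $f(S)=\int_S f$.

## 2 Exterior mass for planar convex bodies

The excess of a log-concave density over a uniform one is again log-concave. We show that no planar log-concave density shares its moments of order at most two with a density carried outside its support. The proof combines a reverse Cauchy–Schwarz inequality with Jung's covering argument. Its near-equality case gives the quantitative bounds.

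### 2.1 Results

**Theorem 2.1.** *Let $K\subset\mathbb R^2$ be an isotropic convex body.*

*(a) There is $C_K<\infty$ such that (1) holds.*

*(b) With an absolute constant $C$, every $f\in\mathcal F$ satisfies*
$$\mathrm{TV}(f,g)^2\le C\,H(f,g)\,m(f).$$
*Consequently $\mathrm{TV}\le Cm^{2/3}$ and $\mathrm{TV}\le CH^{3/2}$. Neither exponent can be increased with a constant independent of $K$.*

**Theorem 2.2.** *Let $\mu$ be a log-concave probability density on $\mathbb R^2$, and let $A$ be the interior of its support. There is a nonzero polynomial $q$ of degree at most two with $q\ge0$ on $A^c$ and $\int q\mu=0$.*

*Consequently, a planar density that is log-affine on a convex set $D$ and zero elsewhere is the only log-concave density vanishing off $D$ with its mean and covariance.*

The one-dimensional exterior mass inequality is [1, Lemma 4.3]. The other closest result is Rademacher's theorem [2, Theorem 3] that the covariance determinant of a convex body is monotone under inclusion exactly when $d\le2$. That theorem compares uniform laws, and it does not extend as it stands to log-concave laws on $K$. Indeed, tilting an isotropic law by $e^{\langle\theta,x\rangle}$ changes the determinant to first order by $\langle\theta,\mathbb E|X|^2X\rangle$. Rademacher's proof uses the polynomial $|x|^2-2$. Here the polynomial is adapted to the excess of $f$ over $g$.

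### 2.2 Excess and deficit

The two lemmas in this subsection hold in every dimension, with constants depending only on $d$.

**Lemma 2.3.** *Let $f\in\mathcal F$, $a=\mathrm{TV}(f,g)>0$ and $m=m(f)$. Then*
$$f\le(1+Ca)g\ \text{ on }K,\qquad \int_{K^c}(1+|x|^2)f\le Cm.\tag{2}$$
*If $m\le a/2$, then*
$$\mu=\frac{(f-g)_+\mathbf 1_K}{a-m},\qquad \omega=\frac{(g-f)_+}{a}$$
*are probability densities on $K$. The density $\mu$ is log-concave and at most $C$. The density $\omega$ vanishes where $\mu>0$, and its sublevel sets in $K$ are convex. Their moments of order at most two differ by at most $Cm/a$.*

*Proof.* Put $r=f/g$ on $K$ and fix $z\in K$. Log-concavity and $\int\sqrt r\,g\ge\int\min(r,1)g=1-a$ give
$$(1-a)\sqrt{r(z)}\le\int r\Big(\frac{x+z}2\Big)g(x)\,dx\le1+2^da.$$
This proves the first bound in (2) for $a\le1/2$. For larger $a$, use the common bound on $\mathcal F$.

The survival function $S$ of a signed coordinate under $f$ is log-concave. By Chebyshev's inequality, $S(-2)\ge3/4$ and $S(d+2)\le\min(m,1/16)$. Hence $S(d+2+u)\le me^{-cu}$ for $u\ge0$. Integration gives the second bound, as in [1, Section 5.3].

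For $c>0$, the function $u\mapsto\log(e^u-c)$ is increasing and concave on its domain. Therefore $\mu$ is log-concave. The sublevel sets of $\omega$ in $K$ are superlevel sets of $f$ in $K$. Finally, every polynomial $p$ of degree at most two satisfies
$$(a-m)\int p\mu+\int_{K^c}pf=a\int p\omega .$$
Together with (2), this gives the remaining assertions. □

**Lemma 2.4.** *Let $\omega_j$ be probability densities on $K$ whose sublevel sets in $K$ are convex. A weak limit $\omega$ has no atom in the interior of $K$ or in the relative interior of a face of dimension $d-1$.*

*Proof.* Let $x_0$ be such a point. Take a small vector $v$, parallel to the face if $x_0\in\partial K$. For $x\in K$ near $x_0$ we have $x\pm v\in K$, so $\omega_j(x)\le\omega_j(x+v)+\omega_j(x-v)$. Integrate over $K\cap B(x_0,r)$, let $j\to\infty$, and then let $r\to0$. This gives
$$\omega\{x_0\}\le\omega\{x_0+v\}+\omega\{x_0-v\}.$$
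There are uncountably many choices of $v$ and only countably many atoms, so $\omega\{x_0\}=0$. □

### 2.3 A reverse Cauchy–Schwarz inequality

The next lemma belongs to the family of inverse Hölder inequalities studied by Borell [6], and we do not claim it as new. Its proof uses the radial integrals of Ball [7] and a classical crossing argument for moments, as in [8].

**Lemma 2.5.** *A log-concave random vector $(X,Y)$ with values in $[0,\infty)^2$ satisfies*
$$\mathbb EXY\ge\tfrac12\big(\mathbb EX^2\,\mathbb EY^2\big)^{1/2}.$$

*Proof.* By adding a small independent uniform vector in the quadrant, we may assume that there is a log-concave density $p$. For $s>0$ put
$$\rho(s)=\int_0^\infty x^3p(x,sx)\,dx=\int_0^\infty W(v,s)^{-5}\,dv,\qquad W(v,s)=v\,p(1/v,s/v)^{-1/5}.$$
The function $W$ is a restriction of the perspective of the convex function $p^{-1/5}$, so it is convex. The Borell–Brascamp–Lieb theorem [9] says that $(\int W^{-5}dv)^{-1/4}$ is convex in $s$ for every convex $W$ with values in $(0,\infty]$. Hence $\rho^{-1/4}$ is convex. Also $m_j=\int_0^\infty s^j\rho$ equals $\mathbb EX^{2-j}Y^j$ for $j=0,1,2$.

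The corresponding moments of $\rho_0(s)=(\alpha+\beta s)^{-4}$ are
$$\frac1{3\alpha^3\beta},\qquad\frac1{6\alpha^2\beta^2},\qquad\frac1{3\alpha\beta^3}.$$
Choose $\alpha,\beta>0$ so that the first two equal $m_0,m_1$. The third is then $4m_1^2/m_0$.

The set $\{\rho>\rho_0\}$ is an interval. If it is empty or unbounded, the two matched moments force $\rho=\rho_0$ almost everywhere. Otherwise, let $s_1,s_2$ be its endpoints. Then $(s-s_1)(s-s_2)(\rho-\rho_0)\le0$, and integration gives $m_2\le4m_1^2/m_0$. □

### 2.4 A quadratic that is nonnegative outside the support

Let $\mu$ and $A$ be as in Theorem 2.2. Give the three-dimensional space of affine functions the inner product of $L^2(\mu)$. Let $e_x$ represent evaluation at $x$, so that $\langle e_x,\ell\rangle=\ell(x)$. An orthonormal basis containing the constant $1$ shows that $\|e_x\|\ge1$ and $\int\|e_x\|^2\mu=3$.

Let $\mathcal P$ be the compact set of unit vectors that are nonnegative on $A$. By Lemma 2.5,
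$$\langle\ell,\ell'\rangle\ge\tfrac12\qquad(\ell,\ell'\in\mathcal P).\tag{3}$$
We now follow the proof of Jung's theorem on the sphere [10]. Let $w_0$ be the point of least norm in $\operatorname{conv}\mathcal P$, and put $\kappa=\|w_0\|^2$. Since $1\in\mathcal P$, (3) gives $w_0\ne0$. Every $\ell\in\mathcal P$ satisfies $\langle w_0,\ell\rangle\ge\kappa$.

Carathéodory's theorem in the supporting plane gives a convex combination $w_0=\sum_{i=1}^3\lambda_i\ell_i$, with $\ell_i\in\mathcal P$ and $\langle w_0,\ell_i\rangle=\kappa$. Expanding its norm,
$$\kappa=\frac23+\frac12\sum_i\Big(\lambda_i-\frac13\Big)^2+2\sum_{i<j}\lambda_i\lambda_j\Big(\langle\ell_i,\ell_j\rangle-\frac12\Big)\ \ge\ \frac23.\tag{4}$$
Set
$$w=w_0/\|w_0\|,\qquad q(x)=\|e_x\|^2-3w(x)^2.$$
Then $\int q\mu=0$. Completing $w$ to an orthonormal basis $w,w_1,w_2$ gives $q=w_1^2+w_2^2-2w^2$, which is a nonzero polynomial.

Suppose $\ell\in\mathcal P$ vanishes at $x$. Then $\ell\perp e_x$, and Bessel's inequality gives $\langle w,\ell\rangle^2+w(x)^2/\|e_x\|^2\le1$. Therefore
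$$q(x)\ge3\langle w,\ell\rangle^2-2\ge3\kappa-2\ge0.\tag{5}$$
Such an $\ell$ exists for every $x\notin A$, by separation. This proves the first part of Theorem 2.2.

For the second part, let $g=e^{\ell}\mathbf 1_D$ with $\ell$ affine, and suppose $f\ne g$ is a competitor. The function $(f-g)_+=e^\ell(fe^{-\ell}-1)_+$ is log-concave. Take the polynomial $q$ for its normalization. Equality of moments gives $\int q(g-f)_+=\int q(f-g)_+=0$. But $(g-f)_+$ has positive mass and is carried by $A^c$, where $q>0$ almost everywhere. This contradiction completes the proof. □

In dimension $d$, the same computation gives $\kappa\ge(d+2)/(2d+2)$, while the argument needs $\kappa\ge d/(d+1)$. The two values agree exactly at $d=2$.

### 2.5 Concentration of the deficit

**Proposition 2.6.** *Let $K$ be an isotropic planar body and $C_0\ge1$. Let $\mu\le C_0$ be a log-concave probability density on $K$. Let $\omega$ be a probability density on $K$ that vanishes on the interior $A$ of the support of $\mu$. Suppose their moments of order at most two differ by at most $C_0\eta$, where $0<\eta\le\eta_0$. The following hold with $\eta_0$ and $C$ depending only on $C_0$.*

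*(i) There is a set $Z$ of three points with $\int\operatorname{dist}(x,Z)^2\,\omega\le C\eta$.*

*(ii) If the sublevel sets of $\omega$ in $K$ are convex, there is a point $z$ such that $\omega(S(z))\ge1/12$, where*
$$S(z)=\{x\in K:\ |x-z|\le C\sqrt\eta,\ \operatorname{dist}(x,\partial K)\le C\eta^{3/2}\}.$$

The set $S(z)$ lies in an inner strip of width $C\eta^{3/2}$ of a convex set of perimeter $O(\sqrt\eta)$. Its area is therefore $O(\eta^2)$.

*Proof.* Since $\mu$ is bounded and supported in $B(0,3)$, the $L^2(\mu)$ norm on affine functions is uniformly equivalent to the coefficient norm. In particular $q$ has bounded coefficients, and (5) gives
$$0\le3\kappa-2\le\int q\omega\le C\eta.\tag{6}$$

**Three nearly extremal functions.** By (4), $\lambda_i\ge1/4$ for small $\eta$, and then $\langle\ell_i,\ell_j\rangle=\frac12+O(\eta)$ for $i\ne j$. The Gram matrix $G$ of the $\ell_i$ thus satisfies $G^{-1}=2I-\frac12J+O(\eta)$, where $J$ is the matrix of ones. From $G\lambda=\kappa(1,1,1)^\top$ we get
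$$w=(\ell_1+\ell_2+\ell_3)/\sqrt6+O(\eta).$$
Put $y=\ell_1$ and $t=\ell_2-\ell_3$. Computing $\|e_x\|^2$ with $G^{-1}$ gives, uniformly on $K$,
$$q=2\sum_i\ell_i^2-\Big(\sum_i\ell_i\Big)^2+O(\eta)=t^2+y\,(y-2\ell_2-2\ell_3)+O(\eta).\tag{7}$$

The pair $(t,y)$ is a coordinate system with bounded distortion. To see this, put $v=\ell_2+\ell_3-\ell_1$. The Gram matrix of $t,y,v$ is $\operatorname{diag}(1,1,2)+O(\eta)$. Lemma 2.5, applied to two independent copies of $\ell_i$, gives $1/\sqrt2\le\langle1,\ell_i\rangle\le1$. Hence $\langle1,v\rangle\ge\sqrt2-1$, and $1,t,y$ is a basis with bounded condition number.

Let $z_1$ be the point where $t=y=0$. The constant $1$ is a bounded combination of the $\ell_i$, so
$$|\ell_2(z_1)|=|\ell_3(z_1)|\ge c.\tag{8}$$
Define $z_2,z_3$ by permuting the indices.

**Separating lines.** Suppose $\ell\in\mathcal P$ vanishes at $x\in K$, and put $\tau=q(x)+\eta$. We claim that
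$$\min_i\|\ell-\ell_i\|\le C\tau.\tag{9}$$
The numbers $b_i=\langle\ell,\ell_i\rangle-\frac12$ are nonnegative by (3). By (5) and the formula for $w$,
$$\tfrac12-C\eta\le\sum_i b_i\le\tfrac12+C\tau .$$
Expressing $\|\ell\|^2=1$ through $G^{-1}$ then gives $\sum b_i^2=\frac14+O(\tau)$. Hence $\sum_{i<j}b_ib_j=O(\tau)$.

The largest $b_i$ is at least $1/7$. The other two are therefore $O(\tau)$, and the largest is $\frac12+O(\tau)$. For this index $i$ we have $\langle\ell-\ell_i,\ell_j\rangle=O(\tau)$ for all $j$, which proves (9).

For $x\in K\setminus A$, (9) gives an index $i$ with $|\ell_i(x)|\le C\tau$. If $i=1$, then (7) shows that
$$t(x)^2+|y(x)|\le C\,(q(x)+\eta),\tag{10}$$
and the other indices are analogous. Thus $\operatorname{dist}(x,\{z_1,z_2,z_3\})^2\le C(q(x)+\eta)$. Integration and (6) prove (i).

**Depth of the deficit.** Work in the coordinates $(t,y)$, including for areas. By (6), (10) and Markov's inequality, after relabelling there is a constant $M$ such that
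$$E=\{x\in K:\ |t|\le M\sqrt\eta,\ |y|\le M\eta\}\quad\text{satisfies}\quad\omega(E)\ge\tfrac16 .$$
Suppose $\ell\in\mathcal P$ vanishes at a point $x'=(t',y')\in K$ with $|t'|\le73M\sqrt\eta$ and $|y'|\le2M\eta$. Then $q(x')=O(\eta)$ by (7). By (8), the index in (9) must be $1$. Therefore
$$\ell\ \text{ is a positive multiple of }\ (y-y')-\vartheta\,(t-t'),\qquad|\vartheta|\le\theta:=C\eta.\tag{11}$$

For $s>0$ let $D_s=\{x\in K:\omega(x)>s\}$. Its complement in $K$ is convex and contains $A$. Suppose $D_s\cap E$ is nonempty. Let $h$ be the supremum of the $b\in[0,2M\eta]$ such that $(t,y-b)\in K$ for some $(t,y)\in D_s\cap E$. The vertical sections of $D_s\cap E$ have diameter at most $h$, so
$$|D_s\cap E|\le2M\sqrt\eta\,h.$$
Put $W=72M\sqrt\eta$. If $h\le6\theta W=O(\eta^{3/2})$, every point of $D_s\cap E$ is within $C\eta^{3/2}$ of $\partial K$. In this case $D_s\cap E\subset S(z_1)$.

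Suppose instead that $h>6\theta W$. Choose $x^+=(t_0,y_0)\in D_s\cap E$ with $x^-=(t_0,y_0-h/2)\in K$, and let
$$P=\{|t-t_0|\le W,\ \ y_0-h/3\le y\le y_0-h/6\}.$$
We first show that $P\subset K$. If some $x\in P$ lies outside $K$, let $x'$ be the last point of $K$ on the segment from $x^-$ to $x$. Separating $K$ from the segment $(x',x]$ gives $\ell\in\mathcal P$ with $\ell(x')=0$ and $\ell(x)\le0$. But the full segment rises by at least $h/6>\theta W$ over a horizontal distance of at most $W$. So (11) gives $\ell(x)>0$, a contradiction.

Next, separate $x^+$ from $K\setminus D_s$ by some $\ell\in\mathcal P$ vanishing at $x^+$. By (11), $\ell<0$ on $P$. Hence $P\subset D_s$, and
$$|D_s|\ge Wh/3\ge12\,|D_s\cap E|.$$

In both cases $|D_s\cap E|\le|D_s\cap S(z_1)|+|D_s|/12$. Integration over $s$ gives $\frac16\le\omega(S(z_1))+\frac1{12}$, which proves (ii). □

### 2.6 The two upper bounds

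**The uniform bound.** Let $a=\mathrm{TV}(f,g)>0$ and $\eta=m(f)/a$. Theorem 2.2 gives $\eta>0$. We may take $\eta_0\le1/2$. If $\eta>\eta_0$, then $a^2\le am/\eta_0\le Hm/\eta_0$.

Otherwise, Lemma 2.3 and Proposition 2.6 give a set $S$ with $g(S)\le C\eta^2$ and
$$\frac a{12}\le\int_S(g-f)_+\le2\int_S\sqrt g\,\big|\sqrt g-\sqrt f\big|\le CH\eta .$$
Thus $a^2\le CHm$ in both cases. The two consequences follow from $H^2\le2a$ and $m\le H^2$.

**A fixed body.** Suppose (1) fails. There are $f_j\in\mathcal F$ with $\eta_j=m(f_j)/\mathrm{TV}(f_j,g)\to0$. Apply Proposition 2.6(ii) to their excesses $\mu_j$ and deficits $\omega_j$.

Along a subsequence, $\mu_j$ converges weakly to a bounded log-concave density $\mu$, and $\omega_j$ converges weakly to a measure $\omega$. The three affine functions converge to $\ell_1,\ell_2,\ell_3$, and the centres $z_1$ converge to a point $x_0\in K$. The limiting functions belong to the set $\mathcal P$ of $\mu$ and have pairwise inner products exactly $\frac12$. Moreover,
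$$\omega\{x_0\}\ge\tfrac1{12},\qquad\ell_1(x_0)=0,\qquad\ell_2(x_0)=\ell_3(x_0)\ne0.$$
By Lemma 2.4, $x_0$ is an extreme point of $K$.

The average of the $\ell_i$ has squared norm $2/3$, so by (4) it is the point $w_0$ for $\mu$. Hence (7) holds for $\mu$ without error. The polynomial $q$ then takes negative values arbitrarily near $x_0$. By (5), $x_0$ lies in the support of $\mu$.

Since $x_0$ is extreme, there are open half-planes $U\ni x_0$ for which $K\cap U$ has arbitrarily small diameter. Put $\varepsilon=\mu(U)\,\ell_2(x_0)^2>0$, which tends to zero with the diameter. The restriction of $\mu$ to $U^c$ is log-concave. Lemma 2.5, applied to $\ell_2,\ell_3$ under this restriction, gives
$$\tfrac12-\varepsilon+o(\varepsilon)\ \ge\ \tfrac12\big(1-\varepsilon+o(\varepsilon)\big).$$
This is false for small caps, which proves Theorem 2.1(a).

### 2.7 Sharpness

Let $T$ be an isotropic equilateral triangle with outer unit normals $n_1,n_2,n_3$. Its inradius is $\sqrt2$. For small $\delta>0$, take the convex hull of $T$ and the three points $(\sqrt2+\delta)n_i$. A dilation by $1+O(\delta)$ gives an isotropic hexagon $K_\delta$, by threefold symmetry.

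Let $h_\delta$ be the distance of the new vertices from the origin, and put
$$u(x)=\delta^{-3/2}\sum_i\big(\langle x,n_i\rangle-h_\delta+\delta^{3/2}\big)_+ .$$
On $K_\delta$ this convex function takes values in $[0,1]$. It is supported on three caps of depth $\delta^{3/2}$ and width of order $\sqrt\delta$. Thus $\int ug\asymp\delta^2$, and $|x|^2=2+O(\delta)$ on the caps.

For $0<s\le1$, let $\tilde f$ be the log-concave probability density proportional to $(1-su)g$. Then
$$\mathrm{TV}(\tilde f,g)\asymp s\delta^2,\qquad H^2(\tilde f,g)\le Cs^2\delta^2,\qquad\int|x|^2\tilde f=2+O(s\delta^3).$$
By symmetry, a dilation by $\lambda=1+O(s\delta^3)$ turns $\tilde f$ into a density $f\in\mathcal F$. Since $\tilde f$ is nonincreasing along rays from the origin,
$$\mathrm{TV}(f,\tilde f)\le1-\min(\lambda,1/\lambda)^2=O(s\delta^3).$$
Therefore
$$\mathrm{TV}(f,g)\asymp s\delta^2,\qquad m(f)\le Cs\delta^3,\qquad H^2(f,g)\le C(s^2\delta^2+s\delta^3).\tag{12}$$
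The choice $s=1$ shows that the exponent $2/3$ is optimal. The choice $s=\delta$ does the same for $3/2$. This completes Theorem 2.1. □

## 3 The threshold dimension

Central symmetry gains one dimension. Beyond that, mass can be removed near extreme points without changing the mean or the covariance.

### 3.1 Results

**Theorem 3.1.** *Let $K=-K\subset\mathbb R^3$ be an isotropic convex body. There are $c_K,C_K>0$ such that $\mathrm{TV}(f,g)\le C_Km(f)$ for every $f\in\mathcal F$ that is even or satisfies $\mathrm{TV}(f,g)\le c_K$.*

Call a convex body *flexible* if no nonzero polynomial $p$ of degree at most two with $\int_Kp=0$ is nonnegative at all its extreme points. This property is affine invariant.

**Theorem 3.2.** *Let $K$ be isotropic and flexible. There is a bounded concave function $\phi\not\equiv0$ on $K$ such that $(1+t\phi)g\in\mathcal F$ for all small $t>0$. If $K=-K$, then $\phi$ can be chosen even. There are also isotropic convex bodies $L\subsetneq K$ arbitrarily close to $K$.*

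*The flexible bodies form an open set in the Hausdorff metric. This set contains:*

- *for $d\ge3$, smooth positively curved bodies arbitrarily close to the regular simplex;*
- *for $d\ge4$, symmetric smooth positively curved bodies arbitrarily close to the cube;*
- *the unit ball of $\ell_4$ in $\mathbb R^4$;*
- *for each $p\in(1,\infty)\setminus\{2\}$, the unit ball of $\ell_p$ in all sufficiently large dimensions.*

Thus the cube theorem of [1] does not survive small perturbations of the cube when $d\ge4$. We do not know whether Theorem 3.1 holds for laws that are neither even nor close to $g$.

The idea of cutting near an extreme point with $|x|^2<d$ is Rademacher's [2, Lemma 11]. He used one cut to increase the covariance determinant. Here several cuts are balanced so that every moment of order at most two is preserved. The limit in Lemma 3.3 adapts the compactness argument for the cube in [1, Section 6.3].

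### 3.2 First-order limits

**Lemma 3.3.** *Let $K\subset\mathbb R^d$ be isotropic. Suppose $f_j\in\mathcal F$ satisfy $0<a_j=\mathrm{TV}(f_j,g)\to0$ and $m(f_j)/a_j\to0$. Along a subsequence, $(f_j-g)/a_j$ converges locally uniformly in $K^\circ$ to $\phi g$, where $\phi$ is concave and $\int\phi_+g=1$. The deficits $\omega_j$ converge weakly to $\phi_-g\,dx+\nu$, where $\nu\ge0$ is carried by $\partial K$. For all polynomials $p$ of degree at most two,*
$$\int p\,\phi\,g=\int p\,d\nu .\tag{13}$$

*Proof.* The functions $\phi_j=a_j^{-1}\log(f_j/g)$ are concave on $K$ and bounded above by (2). For fixed $M$ and large $j$,
$$g\{\phi_j<-M\}\le\frac{a_j}{1-e^{-Ma_j}}\le\frac2M.$$
A convex set that omits a point also omits half of each ball around it. Hence $\{\phi_j\ge-M\}$ contains any prescribed compact subset of $K^\circ$ when $M$ and $j$ are large.

A subsequence of the $\phi_j$ therefore converges locally uniformly to a concave function $\phi$. Bounded convergence gives $(f_j-g)_+/a_j\to\phi_+g$ in $L^1(K)$. A weak limit of the $\omega_j$ agrees with $\phi_-g$ in $K^\circ$. The moment estimate of Lemma 2.3 gives (13). □

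### 3.3 Symmetric bodies in three dimensions

**Lemma 3.4.** *Let $\mu$ be an even log-concave probability density on $\mathbb R^3$, and let $A$ be the interior of its support. Suppose a probability measure $\omega$ has the same second moments and $\omega(A)=0$. Then $\omega$ has an atom in the relative interior of a two-dimensional face of $\bar A$.*

*Proof.* After a linear map, $\mu$ is isotropic. An even unimodal density on $[-b,b]$ has variance at most $b^2/3$, with equality only for the uniform density. Applying this to the marginals shows that $A$ contains the open ball of radius $\sqrt3$. Since $\int|x|^2d\omega=3$, the measure $\omega$ is carried by the points $\sqrt3\,\theta\notin A$ with $|\theta|=1$.

At such a point, the supporting plane of $A$ is tangent to the ball, so the marginal in direction $\theta$ is uniform. We argue as in [1, Section 6.2]. The slices of $\mu$ orthogonal to $\theta$ have equal integrals, so they give equality in the Prékopa–Leindler inequality. By Dubuc's theorem [11], they are translates of one density, and the translation is affine in the height. Isotropy makes the translation constant.

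Thus $A=(-\sqrt3,\sqrt3)\theta\times A'$, where $A'\subset\theta^\perp$ contains the open disc of radius $\sqrt3$. The point $\sqrt3\,\theta$ is in the relative interior of a face, and every other contact point is opposite or orthogonal to it. There are therefore at most six contact points, and one of them is an atom. □

If $A\subset K$, this atom lies in $K^\circ$ or in the relative interior of a two-dimensional face of $K$.

*Proof of Theorem 3.1.* Suppose first that even densities $f_j$ satisfy $m(f_j)/\mathrm{TV}(f_j,g)\to0$. Take weak limits $\mu,\omega$ of their excesses and deficits. By Lemma 2.3, $\mu$ is an even log-concave density with the same second moments as $\omega$.

We check that $\omega(A)=0$. Enclose a point of $A$ in the interior of a simplex with vertices in $A$. For large $j$, the convex set $\{\mu_j>0\}$ meets small balls around all the vertices. It therefore contains a fixed neighborhood of the point, and $\omega_j$ vanishes there. Lemmas 3.4 and 2.4 now contradict each other.

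If the local assertion fails, take $\phi,\nu$ from Lemma 3.3. Their even parts $\bar\phi,\bar\nu$ also satisfy (13). If $\bar\phi_+\not\equiv0$, apply Lemma 3.4 to the normalizations of $\bar\phi_+g$ and $\bar\phi_-g\,dx+\bar\nu$. It gives an atom of $\bar\nu$, and hence an atom of $\nu$, of the kind excluded by Lemma 2.4.

Otherwise $\bar\phi\le0$. Taking $p=1$ in (13) gives $\bar\phi=0$ and $\nu=0$. Then $\phi$ is odd and concave, so it is linear. Taking $p=\phi$ gives $\phi=0$, contrary to $\int\phi_+g=1$. □

### 3.4 Perturbations at extreme points

Let $K$ be isotropic and flexible. Let $\Phi(x)$ be the vector of nonconstant monomials of degree at most two, each with its $g$-mean subtracted. By separation, flexibility says that $0$ is interior to the convex hull of the values of $\Phi$ at extreme points. Choose distinct extreme points $x_1,\dots,x_k$ such that $0$ is interior to the convex hull of the vectors $v_i=\Phi(x_i)$.

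Given $\delta>0$, choose small disjoint caps $K\cap\{\ell_i>0\}$, with $\ell_i$ affine, that contain $x_i$ and on which $|\Phi-v_i|\le\delta$. We may assume that they avoid a neighborhood of the origin.

Put $u_i=(\ell_i)_+/\int(\ell_i)_+g$. The vectors $\int\Phi u_ig$ are within $\delta$ of $v_i$. For small $\delta$, some convex combination of them, with weights $\gamma_i$, is zero. Then
$$\phi=1-\sum_i\gamma_iu_i$$
is bounded and concave, equals one near the origin, and satisfies $\int\phi g=0$ and $\int\Phi\phi g=0$. Hence $(1+t\phi)g\in\mathcal F$ for small $t>0$. If $K=-K$, the even part of $\phi$ has the same properties.

To construct $L$, let $V$ be the matrix with columns $v_i$. It has a right inverse $V^+$, and $V\lambda=0$ for a probability vector $\lambda$ with positive entries. Choose $r>0$ so that the $i$th entry of $\lambda+V^+\xi$ lies in $[\lambda_i/2,2\lambda_i]$ whenever $|\xi|\le r$. Use caps with $\delta\le r/2$.

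For small $s_i>0$, let $K_i(s_i)$ be the subcap $K\cap\{\ell_i>b\}$ of $g$-mass $s_i$. The map
$$F(s)=\sum_i\int_{K_i(s_i)}\Phi g$$
is continuous and satisfies $|F(s)-Vs|\le\delta\sum s_i$. For small $t>0$, the map
$$\xi\longmapsto\xi-t^{-1}F\big(t(\lambda+V^+\xi)\big)$$
therefore sends the ball of radius $r$ into itself. Brouwer's theorem gives $s$ with positive entries of order $t$ and $F(s)=0$. The convex body $L=K\setminus\bigcup_iK_i(s_i)$ satisfies $\int_L\Phi=0$, so it is isotropic. It tends to $K$ as $t\to0$.

For openness, suppose that nonflexible bodies $K_j$ converge to a body $K$. Normalize their polynomials and pass to a limit $p\ne0$, which satisfies $\int_Kp=0$. Each extreme point of $K$ lies in arbitrarily small caps, so it is a limit of extreme points of the $K_j$. Thus $p\ge0$ at the extreme points of $K$, and $K$ is not flexible.

### 3.5 Examples

Let $K$ be strictly convex, isotropic and invariant under a finite orthogonal group that acts irreducibly. We claim that $K$ is flexible if some boundary point has $|x|^2<d$.

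Suppose $p$ has degree at most two, $p\ge0$ on $\partial K$, and $\int_Kp=0$. Its group average has the form $c(|x|^2-d)$. The function $|x|^2-d$ takes both signs on $\partial K$, so $c=0$. It follows that $p$ vanishes on $\partial K$ and at the origin. It then has three zeros on every line through the origin, so $p=0$. This proves the claim.

The isotropic regular simplex has squared inradius $(d+2)/d$ [3], which is less than $d$ for $d\ge3$. For the isotropic cube the value is $3$, which is less than $d$ for $d\ge4$. Write either polytope as $\{\ell_i\le0\text{ for all }i\}$, with the symmetry group permuting the affine functions $\ell_i$. For large $n$, the bodies $\{\sum_ie^{n\ell_i}\le1\}$ are invariant, smooth and positively curved, and they converge to the polytope. After scaling, the claim applies to them.

The unit ball of $\ell_p$, $1<p<\infty$, has squared inradius $\min(1,d^{1-2/p})$. By the claim, it is flexible when this is less than
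$$\mathbb E|X|^2=d\,\frac{\Gamma(3/p)\,\Gamma(1+d/p)}{\Gamma(1/p)\,\Gamma(1+(d+2)/p)},$$
where $X$ is uniform on it. For $p=d=4$ the right side is $1.017\ldots>1$.

As $d\to\infty$, the right side is asymptotic to $d^{1-2/p}\|Y\|_2^2/\|Y\|_p^2$, where $Y$ has density proportional to $e^{-|y|^p}$. For $p>2$ this tends to infinity. For $p<2$ we have $\|Y\|_2>\|Y\|_p$. This completes Theorem 3.2. □

## 4 Testing the uniform law on a convex body

Where the exterior mass inequality holds, a nearby alternative is detected by a single observation outside $K$. A test that is optimal uniformly over planar bodies must also count observations in a few thin boundary regions.

### 4.1 Results

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and observe $N$ independent points without noise. Let $\epsilon_N(K)$ be the infimum of the $\epsilon$ for which some test has type I error at most $\alpha$ at $g$ and type II error at most $\beta$ at every $f\in\mathcal F$ with $\mathrm{TV}(f,g)\ge\epsilon$.

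**Theorem 4.1.** *For every isotropic convex body $K$ and all large $N$,*
$$c_KN^{-1}\le\epsilon_N(K)\le C_KN^{-1/2}.$$
*The sharp orders in the following cases are:*

| reference body | separation |
|---|---|
| any fixed body in $\mathbb R^2$ | $N^{-1}$ |
| any fixed symmetric body in $\mathbb R^3$ | $N^{-1}$ |
| supremum over all bodies in $\mathbb R^2$ | $N^{-3/4}$ |
| any fixed flexible body | $N^{-1/2}$ |

*Constants may depend on $\alpha,\beta$ and, except in the third row, on $K$.*

The order $N^{-1}$ for balls and cubes, and the lower bound $N^{-1}$ for every body, are from [1]. That paper also treats Gaussian noise, which we do not consider. De, Nadimpalli and Servedio [12] detect convex truncation of a Gaussian law through changes in its first two moments. Here those moments are the same under all hypotheses.

### 4.2 Upper bounds for a fixed body

Fix $b$ with $e^{-b}\le\beta$. All our tests reject if an observation falls outside $K$. This costs no type I error and detects every alternative with $m(f)\ge b/N$.

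For fixed $c>0$, the set $\{f\in\mathcal F:\mathrm{TV}(f,g)\ge c\}$ is compact. Cover it by finitely many total variation balls of radius $c/2$ with centres $f_i$ in the set. On the $i$th ball, the probability of $\{f_i>g\}$ exceeds its null value by at least $c/2$. Testing these finitely many frequencies gives errors that tend to zero. Only alternatives near $g$ remain, so Theorems 2.1(a) and 3.1 give the upper bounds in the first two rows.

For an arbitrary $K$, we claim that every $f\in\mathcal F$ sufficiently close to $g$ satisfies
$$\mathrm{TV}(f,g)\le C_K\big(m(f)+|f(K/2)-g(K/2)|\big).\tag{14}$$
If not, Lemma 3.3 gives $\phi,\nu$ with $\mathbb E\phi(X/2)=0$ for $X\sim g$. Concavity, Jensen's inequality and (13) give
$$0=\mathbb E\phi(X/2)\ge\tfrac12\big(\phi(0)+\mathbb E\phi(X)\big)\ge\mathbb E\phi(X)=\nu(\partial K)\ge0.$$
Thus $\nu=0$ and $\mathbb E\phi(X)=\phi(0)=0$, so $\phi$ is linear. Then (13) with $p=\phi$ gives $\phi=0$, a contradiction. By (14) and Chebyshev's inequality, adding a test of the frequency of $K/2$ gives the upper bound $C_KN^{-1/2}$.

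### 4.3 A uniform planar test

Let $d=2$. Put $\eta=N^{-1/4}$ and $a_k=2^k\Lambda N^{-3/4}$ for $k\ge0$, where $\Lambda\ge b$ will be a large constant. It remains to detect the classes
$$\mathcal F_k=\{f\in\mathcal F:\ a_k\le\mathrm{TV}(f,g)<2a_k,\ \ m(f)<b/N\}.$$
Consider only the nonempty ones. Their members satisfy $m(f)\le\eta a_k$. For large $N$, Lemma 2.3 and Proposition 2.6(ii) give each $f\in\mathcal F_k$ a centre $z_f$ with
$$\int_{S(z_f)}(g-f)_+\ge a_k/12 .\tag{15}$$
In particular $a_k\le C\eta^2$. All constants $C$ in this subsection are absolute.

We show that among any four densities $f_1,\dots,f_4\in\mathcal F_k$, two have centres within $C\sqrt\eta$ of each other. On $K$ put
$$r_i=f_i/g,\qquad R=\prod_ir_i,\qquad\Sigma=\sum_i(r_i-1).$$
The function $R$ is log-concave. Since $R\le e^\Sigma$, the function $\Sigma_-$ vanishes where $R>1$. By (2), $r_i-1\le Ca_k$. Where $\Sigma>0$, all four differences $r_i-1$ are therefore $O(a_k)$. It follows that, throughout $K$,
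$$(R-1)_+=\Sigma_++O(a_k^2),\qquad\Sigma_-\ge(1-r_i)_+-Ca_k .$$

By (15), $\Sigma_-g$ gives mass at least $a_k/13$ to each $S(z_{f_i})$ for large $N$. Its total mass is at most $8a_k$. By (2), the moments of order at most two of $(R-1)_+g$ and $\Sigma_-g$ differ by $O(\eta a_k)$. Their normalizations thus satisfy the hypotheses of Proposition 2.6(i) with an absolute $C_0$. Each of the four centres is then within $C\sqrt\eta$ of a set of three points, which proves the assertion.

Consequently, all centres for $\mathcal F_k$ lie in three discs of radius $C\sqrt\eta$. There is therefore one set $S_k\subset K$, with $g(S_k)\le C\eta^2$, that contains every $S(z_f)$. By (2) and (15),
$$g(S_k)-f(S_k)\ge a_k/12-Ca_k\eta^2\ge a_k/13\qquad(f\in\mathcal F_k).$$

Reject if, for some $k$, the observed frequency of $S_k$ is below $g(S_k)-a_k/26$. Under $g$ and under $f\in\mathcal F_k$, this frequency has variance at most $C\eta^2/N=CN^{-3/2}$. Chebyshev's inequality bounds both errors of the $k$th test by $C4^{-k}\Lambda^{-2}$. Sum the type I errors over $k$ and take $\Lambda$ large. This proves $\sup_K\epsilon_N(K)\le\Lambda N^{-3/4}$.

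### 4.4 Lower bounds

The laws of $N$ observations from $f$ and from $g$ have total variation distance at most $\sqrt N\,H(f,g)$. Hence $\epsilon_N(K)\ge\mathrm{TV}(f,g)$ whenever $f\in\mathcal F$ and $\sqrt N\,H(f,g)<1-\alpha-\beta$.

For any $K$, take $X\sim g$ and an independent standard Gaussian vector $G$. By [1, Section 5.6], the law of $(X+hG)/\sqrt{1+h^2}$ belongs to $\mathcal F$, and for small $h$ its total variation distance from $g$ lies between $c_Kh$ and $C_Kh$. Since $H^2\le2\,\mathrm{TV}$, taking $h$ a small multiple of $N^{-1}$ gives the general lower bound.

For a flexible body, the density $(1+t\phi)g$ of Theorem 3.2 has total variation distance proportional to $t$ and Hellinger distance $O(t)$. Take $t$ a small multiple of $N^{-1/2}$.

For the hexagons $K_\delta$, the choice $s=\delta$ in (12) gives $\mathrm{TV}\asymp\delta^3$ and $H\le C\delta^2$. Taking $\delta$ a small multiple of $N^{-1/4}$ gives $\epsilon_N(K_\delta)\ge cN^{-3/4}$. This completes Theorem 4.1. □
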